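# The Critical Step-Size of Normalized Gradient Descent on Two-Layer Networks with Separable Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Taheri and Thrampoulidis (2023) showed that normalized gradient descent contracts the exponential loss of a two-layer network geometrically from any initialization. They need a step-size that is small compared with $1/L$, where $L$ bounds the curvature of the activation. This excludes ReLU and leaky ReLU. We determine how far the condition can be relaxed. For a leaky ReLU rounded to curvature $L\le\infty$ and data with margin $\gamma$, the critical step-size is
$$\max\big\{\Theta(1/L),\ \exp(-\Theta(\gamma^{-2/3}))\big\}.$$
Below it, linear convergence holds for every width, dimension and sample size. Above it, the loss of a six-neuron network can grow geometrically for any prescribed number of steps, even though every iterate separates the data with margin $\gamma$. Both directions come from one sharp estimate: discretization with step-size $\eta$ can raise the log-loss by order $\eta/\ln^3(1/\eta)$ per step on average, and by no more.

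## 1 Introduction

### 1.1 Motivation

Normalized gradient descent (GD) divides the step-size by the current loss. For two-layer networks, Taheri and Thrampoulidis (2023) prove a bound of the form
$$F(w_T)\le e^{-\Omega(T)}F(w_0)$$
with no condition on $w_0$. Their argument needs a lower bound on $\|\nabla F\|/F$ and an upper bound on $\|\nabla^2F\|/F$. The first holds on linearly separable data (their Lemma 3), and also whenever a leaky-ReLU network separates the data with a margin (their Lemma 4). The second requires a smooth activation, and the admissible step-size vanishes as the activation sharpens. For leaky ReLU they therefore obtain linear convergence only in continuous time (their Proposition 10).

One might expect any step-size polynomial in the margin to reproduce the behavior of the flow. We show that this is false. There is a step-size that works and depends only on the margin, but it is exponentially small.

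### 1.2 Contributions

In Section 2.1 we prove linear convergence of normalized GD with no smoothness assumption. The main tool is an approximate descent lemma for the subgradient method on non-convex sums of kinks. It does not depend on the dimension or on the number of kinks.

In Section 2.2 we construct networks that attain the error term of this result up to a constant factor. On them, normalized GD can start from an interpolating model of arbitrarily small loss and reach an arbitrarily large loss.

In Section 2.3 we combine the two results to locate the critical step-size.

### 1.3 Prior Works

Normalized GD for linear classifiers was analyzed by Nacson et al. (2019) and by Ji and Telgarsky (2021), who treat it as GD on $\ln F$. Zhang et al. (2025) allow arbitrarily large step-sizes, and extend their analysis to certain two-layer networks on linearly separable data. Like the perceptron-type analysis of Brutzkus et al. (2018), their argument compares the iterates with a fixed separator. Such arguments start at the origin or pay for the initial norm, and do not control $F(w_T)/F(w_0)$.

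After interpolation, Lyu and Li (2020) handle non-smooth homogeneous networks under gradient flow, but assume smoothness for GD. Schechtman and Schreuder (2025) treat the non-smooth discrete case asymptotically, for un-normalized steps, assuming that the normalized margin stays positive.

For the subgradient method, Davis et al. (2020) prove asymptotic convergence on tame functions. Chzhen and Schechtman (2026) give finite-time bounds through a stratification of the objective. Our bound is uniform over datasets, whose stratifications can be arbitrarily complex. Daniilidis and Drusvyatskiy (2020) and Ríos-Zertuche (2022) exhibit pathological dynamics on specially built Lipschitz functions, whereas our examples are training losses on finite separable datasets. We know of no earlier proof of either side of the $\exp(-\Theta(\gamma^{-2/3}))$ threshold.

Two ideas behind our proofs are older. The upper bound is guided by the principle that a Lipschitz curve is nearly straight at most scales (Dorronsoro 1985; Jones 1990). The lower bound uses a frequency-doubling chain, as do Nesterov's Chebyshev–Rosenbrock functions (Gürbüzbalaban and Overton 2012). Its coupling of neighboring scales resembles that of dyadic models of turbulence (Katz and Pavlović 2005).

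### Notation

Norms are Euclidean, and $\mathbb C^N$ is identified with $\mathbb R^{2N}$. The letters $c,C$ denote positive constants that may change between occurrences. They are absolute unless stated otherwise.

### 1.4 Problem Setup

The samples satisfy $\|x_i\|\le1$ and $y_i\in\{\pm1\}$. The model and loss are
$$\Phi(w,x)=\sum_{j=1}^m a_j\,\sigma(\langle w^j,x\rangle),\qquad F(w)=\frac1n\sum_{i=1}^n e^{-y_i\Phi(w,x_i)},$$
with fixed $a_j\in\{\pm1/m\}$. The activation $\sigma$ is convex with $\alpha\le\sigma'\le1$, where $\alpha\in[0,1)$. At a kink, $\sigma'$ is any fixed subgradient.

The lower bound uses the following family. Fix a smooth, even, convex $\varrho$ with $\varrho''\le2$ and $\varrho(u)=|u|$ for $|u|\ge1$. Put $\varrho_\delta(u)=\delta\varrho(u/\delta)$ and $\varrho_0(u)=|u|$, and define
$$\sigma_L(u)=\tfrac{1+\alpha}2\,u+\tfrac{1-\alpha}2\,\varrho_{1/L}(u).$$
For finite $L$ this is a smoothed leaky ReLU with $0\le\sigma_L''\le L$. The function $\sigma_\infty$ is the leaky ReLU, or the ReLU if $\alpha=0$.

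**Normalized GD.** We use $w_{t+1}=w_t-m\eta\,\nabla F(w_t)/F(w_t)$, where the factor $m$ makes $\eta$ comparable across widths. Equivalently,
$$w^j_{t+1}=w^j_t+\eta\,\mathrm{sign}(a_j)\sum_i q_{t,i}\,y_i\,\sigma'(\langle w^j_t,x_i\rangle)\,x_i,\qquad q_{t,i}=\frac{e^{-y_i\Phi(w_t,x_i)}}{nF(w_t)}. \tag{1}$$

## 2 Main Results

**Definition 1 (Margins).** The data have *linear margin* $\gamma$ if some unit vector $w^\star$ satisfies $y_i\langle w^\star,x_i\rangle\ge\gamma$ for all $i$. Weights $w\neq0$ have *network margin* $\gamma$ if $y_i\Phi(w,x_i)\ge\gamma\|w\|/\sqrt m$ for all $i$.

**Definition 2 (Critical step-size).** Fix $\sigma=\sigma_L$ and $\gamma$. A step-size is *unsafe* if $F(w_T)/F(w_0)$ is unbounded over networks, initializations, horizons and datasets with linear margin $\gamma$. The critical step-size $\eta^\star(\gamma,L)$ is the infimum of the unsafe step-sizes.

### 2.1 Convergence of the Training Loss without Smoothness

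**Theorem 1 (Linear convergence).** Let $\eta\le1/2$, and assume one of the following.

1. The data have linear margin $\gamma$. In this case put $\mu=\alpha\gamma$.
2. The activation is $\sigma_\infty$, and $w_0,\dots,w_{T-1}$ have network margin $\gamma$. In this case put $\mu=\gamma$.

Then
$$F(w_T)\le\exp\Big(2\sqrt\eta-\eta T\Big(\mu^2-\frac{C}{\ln^3(1/\eta)}\Big)\Big)F(w_0).$$

The term $\mu^2$ is the rate guaranteed for normalized gradient flow, and the logarithmic term is the cost of discretization. The proof, in Appendix A, freezes the weights $q_{t,i}$ over short windows and applies the next lemma to each neuron.

**Lemma 2 (Approximate descent).** Let $\nu$ be a signed measure of total variation at most $1$ on pairs $(x,\beta)$ with $\|x\|\le1$, and let
$$\varphi(w)=\langle p,w\rangle+\int\big(|\langle x,w\rangle-\beta|-|\beta|\big)\,d\nu .$$
For $0\le t<K$, suppose that
$$w_{t+1}=w_t-\eta\Big(p+\int s_t\,x\,d\nu+e_t\Big),\qquad \|e_t\|\le\frac7K,\qquad\|w_{t+1}-w_t\|\le\eta .$$
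Here $s_t(x,\beta)\in[-1,1]$ is the sign of $\langle x,w_t\rangle-\beta$ whenever that number is nonzero. Then
$$\varphi(w_K)-\varphi(w_0)\le-\frac{\|w_K-w_0\|^2}{\eta K}+\frac{C\eta K}{(1+\ln K)^3}.$$

### 2.2 Two-Layer Networks on Which the Loss Grows

Our main result shows that the cost of discretization in Theorem 1 is attained.

**Theorem 3 (Geometric growth).** For each $\alpha\in[0,1)$ there are $c,C>0$ with the following property. Let $\sigma=\sigma_L$ with $L\le\infty$, and let $\eta,\gamma>0$ satisfy
$$\frac CL\le\eta\le c,\qquad \gamma^2\le\frac{c}{\ln^3(1/\eta)}.$$
For every $T\ge1$ there are a network of width $6$, an initialization, and a dataset with linear margin $\gamma$ such that
$$F(w_{t+1})\ge\exp\Big(\frac{c\,\eta}{\ln^3(1/\eta)}\Big)F(w_t)\qquad\text{for all }0\le t<T .$$
The dataset has at most $CT\ln(1/\eta)$ points, in dimension at most $C\ln(1/\eta)$. In addition, either one of the following can be arranged.

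- **(a)** All of $w_0,\dots,w_T$ have network margin $\gamma$.
- **(b)** $F(w_0)$ equals any prescribed positive number.

**Remark 1.** Under (a), both hypotheses of Theorem 1 hold when $L=\infty$. So even a margin that persists along the whole run does not make the loss decrease.

Under (b), the sample size is linear in $T$ while the growth is exponential in $T$. For any $A>1$ and large $T$, we can thus have $F(w_0)\le1/(An)$ and $F(w_T)\ge A$. Then $w_0$ interpolates the data and $w_T$ does not.

The construction has an oscillation of period $2$ drive rotations of periods $4,8,\dots,2^N$. The slowest rotation then pushes a scalar $s$ uphill. For $z\in\mathbb C^N$ and $s\in\mathbb R$, define
$$f(z,s)=\mathrm{Re}\Big[c_0\frac{z_1^2}{r_1}+\sum_{k=1}^{N-1}c_k\frac{\bar z_kz_{k+1}^2}{r_kr_{k+1}}+c_N\,\bar z_Ne^{\mathrm is}\Big], \tag{2}$$
with radii $r_k>0$ and complex coefficients $c_k$. The intended trajectory is
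$$P_t=(z(t),s_t),\qquad z_k(t)=r_ke^{2\pi\mathrm it/2^k},\qquad s_t=2\pi t/2^N .$$
Let $e_s$ be the unit vector in the direction of $s$.

**Lemma 4 (A climbing orbit).** Let $\varepsilon\in(0,1/4]$, and let $\theta>0$ be small enough in terms of $\varepsilon$. There is an $N$ with $\ln(1/\theta)\le N\le2\ln(1/\theta)$ such that
$$v:=\frac{2\pi}{2^N\theta}\in\Big[\frac\varepsilon2N^{-3/2},\ \varepsilon N^{-3/2}\Big].$$
There are also radii $r_k\in[\varepsilon\theta/4,\,1/4]$, with $r_{k+1}/r_k\in[1/4,2]$, for which the following holds. For every $\kappa\in[0,v]$, some coefficients with $\sum_k|c_k|\le C\varepsilon$ satisfy
$$P_{t+1}=P_t-\frac\theta2\big(\nabla f(P_t)+(2v+\kappa)e_s\big)\qquad\text{for all }t. \tag{3}$$

Next we express this dynamics through sample losses. An *atom* with label $y\in\{\pm1\}$ is a function
$$(z,s)\mapsto\exp\big(-y\,[\varrho_\delta(\langle\xi,z\rangle-\beta)+\varrho_\delta(\zeta s-\beta')]\big),\qquad\|\xi\|\le1,\quad|\zeta|\le1 .$$

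**Lemma 5 (Realization by atoms).** There is an absolute choice of $\varepsilon$ in Lemma 4 for which the following holds. Let $0\le\delta\le\varepsilon\theta/4$ and $T\ge1$. Then some positive combination $G$ of at most $4(T+1)(N+1)$ atoms has these properties at each of $P_0,\dots,P_T$:

1. If $\delta=0$, no argument of $\varrho_\delta$ vanishes.
2. The terms of each label sum to $\frac12e^{vs_t}$.
3. $\nabla G(P_t)=e^{vs_t}\big(\nabla f(P_t)+ve_s\big)$.

Both lemmas and Theorem 3 are proved in Appendix B.

**Remark 2.** Here is an informal account of the exponent $3$. The $N\approx\ln(1/\eta)$ links in (2) share a unit mass of samples, so each transmits a force of order $1/N$. At speed $h$, the chain carries power $h/N$ and dissipates $Nh^2$. The largest surplus is of order $N^{-3}$, reached when $h$ is of order $N^{-2}$.

### 2.3 The Critical Step-Size

**Corollary 6 (Sharp threshold).** Fix $\alpha\in(0,1)$. There are $c,C>0$ depending only on $\alpha$ such that, for all small enough $\gamma$ and all large enough $L\le\infty$,
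$$\max\Big\{\frac cL,\ e^{-C\gamma^{-2/3}}\Big\}\le\eta^\star(\gamma,L)\le\max\Big\{\frac CL,\ e^{-c\gamma^{-2/3}}\Big\}.$$
Every step-size below the left-hand side gives $F(w_T)\le5e^{-\eta\alpha^2\gamma^2T/2}F(w_0)$.

The proof is in Appendix C.

**Remark 3.** At fixed width, Theorem 1 of Taheri and Thrampoulidis (2023) allows $\eta$ of order $\gamma^2/L$. The factor $\gamma^2$ can be removed. The factor $1/L$ is necessary until $L$ reaches $\exp(\Theta(\gamma^{-2/3}))$, and beyond that point smoothness no longer matters.

Theorem 1(2) and Theorem 3(a) give the same exponential threshold in the post-interpolation setting of their Lemma 4. That statement also covers the ReLU.

## 3 Conclusions

We located the step-size at which the initialization-free guarantee for normalized GD breaks down. The location is sharp up to a constant factor in the smooth regime, and up to a constant in the exponent in the non-smooth regime.

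Our examples use an adversarial initialization of large norm and a dataset that depends on the horizon. They do not contradict eventual convergence on a fixed dataset, and they say nothing about random initialization. Two questions remain open: whether a constant network margin can be lost over very long horizons, and what the threshold is for deeper networks.

# Appendix

## A Proofs for Section 2.1

### A.1 Proof of Lemma 2

Dividing $w_t$, $\beta$ and $\varphi$ by $\eta$, we may take $\eta=1$. Extend $w_t$ to real times by linear interpolation. To each kink $(x,\beta)$ associate the $1$-Lipschitz function $u(t)=\langle x,w_t\rangle-\beta$.

For $I=[a,b]\subseteq[0,K]$ with integers $a<b$, define
$$E(I)=\varphi(w_b)-\varphi(w_a)+\frac{\|w_b-w_a\|^2}{b-a},\qquad P(I)=|\nu|\{u\text{ has a zero in }I\}.$$
Let $\bar s$ be the average of $s_a,\dots,s_{b-1}$. Substituting the averaged update for $(w_b-w_a)/(b-a)$ gives
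$$E(I)\le7+\int|R|\,d|\nu|,\qquad R=|u(b)|-|u(a)|-\bar s\,(u(b)-u(a)). \tag{4}$$
Note that $R=0$ if $u$ has no zero in $I$.

Put $W(l)=l/(1+\ln l)^3$, so that $W\ge1/4$ on $[1,\infty)$, and let
$$\Gamma=\max_I\frac{E(I)}{(1+P(I))\,W(|I|)} .$$
Since $P\le1$, it suffices to show $\Gamma\le C$. Assume $\Gamma>0$ and fix a maximizer $I=[a,b]$. Write $M=b-a$ and $\Lambda=1+\ln M$. Let $\bar w_t$ be the affine function that agrees with $w_t$ at $a$ and $b$.

**Step 1: consequences of maximality.** Let $1\le l\le M/2$ be an integer, and put $\Delta=1+\ln(M/l)$. Split $I$ at a point $t$ into an end piece $J$ of length $l$, at either end, and the remainder $J'$. Then
$$E(J)+E(J')=E(I)+\Big(\frac1l+\frac1{M-l}\Big)\|w_t-\bar w_t\|^2. \tag{5}$$

The inequality $1-x^3\le3(1-x)$ on $[0,1]$ gives, for $1\le k\le M$,
$$W(k)-\frac k{\Lambda^3}\le\frac{3W(k)\ln(M/k)}\Lambda .$$
Apply this with $k=l$ and $k=M-l$. Using $(M-l)\ln\frac M{M-l}\le l$ and $M-l\ge l$, we obtain
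$$W(l)+W(M-l)-W(M)\le3W(l)\Delta/\Lambda .$$

Now bound $E(J)$ and $E(J')$ in (5) by the definition of $\Gamma$, and use $P(J')\le P(I)\le1$. This yields
$$\frac{\|w_t-\bar w_t\|^2}{l}+\Gamma\,\big(P(I)-P(J)\big)\,W(l)\le\frac{6\Gamma W(l)\Delta}{\Lambda}.$$
Both terms on the left are non-negative. Since $\Lambda\le(1+\ln l)\Delta$ and $\Delta^2\le3.6\sqrt{M/l}$, it follows that
$$P(I)-P(J)\le\frac{6\Delta}\Lambda,\qquad\|w_t-\bar w_t\|\le\frac{\sqrt{6\Gamma}\,l\Delta^2}{\Lambda^2}\le D(l):=\frac{9\sqrt{\Gamma Ml}}{\Lambda^2}. \tag{6}$$
The function $D$ is increasing. By linear interpolation, for every integer $l\ge1$ we have $\|w_\tau-\bar w_\tau\|\le D(l)$ at all real $\tau\in I$ within distance $l$ of an endpoint.

**Step 2: a single kink.** Suppose $u$ has a zero in $I$. Let its *index* $l\le M$ be the least positive integer such that $u$ has a zero in both $[a,a+l]$ and $[b-l,b]$. We claim that
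$$|R|\le8D(l)+4. \tag{7}$$
Let $\bar u$ be the chord of $u$ over $I$, and let $k$ be its slope.

If $l\le M/4$, then $|\bar u|\le D(l)$ at two zeros of $u$ that are at least $M/2$ apart. Hence $|k|\le4D(l)/M$, and so $|u(a)|,|u(b)|\le2D(l)$. Therefore $|R|\le2|u(a)|+2|u(b)|\le8D(l)$.

If $l>M/4$, write
$$R=\int_a^b\big(\mathrm{sign}\,\bar u(\tau)-s_{\lfloor\tau\rfloor}\big)\,k\,d\tau .$$
The integrand is at most $2|k|$ in absolute value, and it vanishes where $|\bar u(\tau)|>D(M)+1$. Thus $|R|\le4D(M)+4\le8D(l)+4$. This proves (7).

**Step 3: summing over kinks.** We claim that, for $0<x<M$, the kinks with index greater than $x$ have mass at most
$$12\big(1+\ln(3M/x)\big)/\Lambda .$$
For $x<1$ this quantity exceeds $1$. For $x\ge1$, apply the first bound in (6) to both end pieces of length $\min\{\lfloor x\rfloor,\lfloor M/2\rfloor\}\ge x/3$.

Integrating over the kinks that have a zero in $I$, we get
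$$\int\sqrt{l/M}\;d|\nu|\le\frac{12}\Lambda\int_0^1\Big(1+\ln\frac3{y^2}\Big)dy\le\frac{50}\Lambda .$$
Together with (4) and (7), this gives
$$\Gamma W(M)\le E(I)\le11+3600\sqrt\Gamma\,W(M).$$
Hence $\Gamma\le44+3600\sqrt\Gamma$, and $\Gamma$ is bounded by an absolute constant. ∎

### A.2 Proof of Theorem 1

Let $K=\lfloor\eta^{-1/2}\rfloor$, and consider a window of $K$ steps, re-indexed to start at $0$. Write $\phi_{t,i}=y_i\Phi(w_t,x_i)$.

By (1), each neuron moves by at most $\eta$ per step. So within the window $|\phi_{t,i}-\phi_{0,i}|\le\eta K\le1/K$, and
$$\|q_t-q_0\|_1\le e^{2/K}-1\le7/K .$$
Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$\ln\frac{F(w_K)}{F(w_0)}=\ln\sum_iq_{0,i}\,e^{\phi_{0,i}-\phi_{K,i}}\le\frac1m\sum_j\big(\varphi_j(w^j_K)-\varphi_j(w^j_0)\big)+\eta^2K^2,$$
where $\varphi_j(w)=-\mathrm{sign}(a_j)\sum_iq_{0,i}\,y_i\,\sigma(\langle w,x_i\rangle)$.

Up to an affine function,
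$$\sigma(u)=\tfrac12\int\big(|u-\beta|-|\beta|\big)\,d\sigma'(\beta),$$
and the measure $d\sigma'$ has mass at most $1$. So $\varphi_j$ has the form required in Lemma 2, up to an additive constant. Update (1) is the iteration of that lemma, with $\|e_t\|\le\|q_t-q_0\|_1$.

We have $\eta^2K^2\le\eta\le4\eta W(K)$ and $1+\ln K\ge\frac12\ln(1/\eta)$. Lemma 2 therefore gives
$$\ln\frac{F(w_K)}{F(w_0)}\le-\frac{\|w_K-w_0\|^2}{m\eta K}+\frac{C\eta K}{\ln^3(1/\eta)}. \tag{8}$$

In case 1, each step increases $\mathrm{sign}(a_j)\langle w^j,w^\star\rangle$ by at least $\eta\alpha\gamma$, for every $j$. In case 2, the identity $u\sigma'(u)=\sigma(u)$ gives
$$\langle w_{t+1}-w_t,w_t\rangle=m\eta\sum_iq_{t,i}\,\phi_{t,i}\ge\sqrt m\,\eta\gamma\|w_t\|,$$
so $\|w_{t+1}\|\ge\|w_t\|+\sqrt m\,\eta\gamma$. These are the test directions of Lemmas 3 and 4 of Taheri and Thrampoulidis (2023). In both cases $\|w_K-w_0\|\ge\sqrt m\,\eta\mu K$.

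Now sum (8) over consecutive windows. Fewer than $K$ steps remain, and each changes $\ln F$ by at most $\eta$. Since $\mu\le1$, these steps add at most $2\eta K\le2\sqrt\eta$ to the claimed exponent. ∎

## B Proofs for Section 2.2

### B.1 Proof of Lemma 4

Let $N$ be the least positive integer with $2\pi/(2^N\theta)\le\varepsilon N^{-3/2}$. For small $\theta$, this gives the stated bounds on $N$ and $v$. Define
$$h_k=\varepsilon(k^{-3}+N^{-2}),\qquad r_k=2^k\theta h_k\qquad(1\le k\le N).$$
Then $r_{k+1}/r_k\in[1/4,2]$. Also $r_k\ge\varepsilon\theta/4$, because $2^k/k^3\ge1/4$ for all positive integers $k$. For large $N$,
$$r_k\le r_N=2\pi h_N/v\le8\pi N^{-1/2}\le1/4 .$$

The isometry that multiplies each $z_k$ by $e^{2\pi\mathrm i/2^k}$ and adds $2\pi/2^N$ to $s$ preserves $f$ and maps $P_t$ to $P_{t+1}$. Its linear part fixes $e_s$. It therefore suffices to verify (3) at $t=0$.

Set $h_{N+1}=h_N/2$. Writing each planar gradient as a complex number, (2) gives
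$$\nabla_{z_k}f(P_0)=2\bar c_{k-1}+\frac{2h_{k+1}}{h_k}c_k,\qquad\partial_sf(P_0)=-r_N\,\mathrm{Im}\,c_N .$$
Choose $c_N=\mathrm i(4v+\kappa)/r_N$. Then the $s$-component of (3) holds, and $h_N|c_N|\le v^2$.

For $k=N,\dots,1$, define $c_{k-1}$ by
$$2\bar c_{k-1}+\frac{2h_{k+1}}{h_k}c_k=\frac{2r_k}\theta\big(1-e^{2\pi\mathrm i/2^k}\big).$$
This is the $z_k$-component of (3). The right-hand side has modulus at most $4\pi h_k$, so
$$h_k|c_{k-1}|\le h_{k+1}|c_k|+2\pi h_k^2 .$$
Iterating,
$$h_k|c_{k-1}|\le v^2+2\pi\sum_{l=k}^Nh_l^2\le C\varepsilon^2(k^{-5}+N^{-3}).$$
Thus $|c_{k-1}|\le C\varepsilon(k^{-2}+N^{-1})$, and $|c_N|\le\varepsilon/N$. These bounds sum to at most $C\varepsilon$. ∎

### B.2 Proof of Lemma 5

Let $\chi=e^{-\varrho_\delta}$. It equals $e^{-|u|}$ for $|u|\ge\delta$, and $0\le e^{-|u|}-\chi(u)\le\delta$ everywhere. In particular,
$$m_0:=\int\chi=2+O(\delta^2),\qquad\tau:=\frac1{2m_0}\int u^2\chi(u)\,du=1+O(\delta^2).$$
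Call a function of $u$ a *mixture* if it is an integral of the functions $e^{-y\varrho_\delta(u-\beta)}$ against a positive measure on $(y,\beta)$.

**Step 1: quadratics and cubics.** Let $r\in(0,1]$ with $r\ge\delta$, and let $\psi(u)$ be $\pm u^2/r$ or $\pm u^3/r^2$. We show that $A+\psi$ is a mixture on $|u|<r$, for an absolute constant $A$.

The polynomial $p=(\psi-\tau\psi'')/m_0$ satisfies $\chi*p=m_0(p+\tau p'')=\psi$. Splitting the convolution at $\pm2r$ gives, for $|u|<r$,
$$\psi(u)=\int_{-2r}^{2r}\chi(u-\beta)\,p(\beta)\,d\beta+b_+e^u+b_-e^{-u}. \tag{9}$$
Here $|p|\le C/r$ on $[-2r,2r]$, and
$$m_0b_+=e^{-2r}(\psi+\psi')(2r)+(1-\tau)\int_{2r}^\infty e^{-\beta}\psi''(\beta)\,d\beta=O(1+\delta^2/r^2)=O(1).$$
Likewise $b_-=O(1)$. On $|u|<r$, the functions $e^{\pm u}$ are positive multiples of $\chi(u\mp2r)$.

To make the coefficients in (9) positive, put $J_\pm(u)=\int_{-2r}^{2r}e^{\mp\varrho_\delta(u-\beta)}d\beta$. Then $J_\pm\le Cr$ and $J_\pm'(u)=\mp2e^{\mp2r}\sinh u$. So the mixture
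$$Z=\frac{e^{2r}(e^{2r}+r)}rJ_+(u)+\frac1rJ_-(u)+e^u+e^{-u}$$
has zero derivative, and is a constant with $2\le Z\le C$. Adding $(A/Z)\,Z$ to (9), for a large enough absolute $A$, makes every coefficient non-negative.

**Step 2: two mixtures that use only $y=+1$.** First, apply the splitting (9) with $r=1$ to $3+u=\chi*\big((3+\beta)/m_0\big)$. The density is non-negative on $[-2,2]$, and $b_+>0=b_-$. So $3+u$ is such a mixture on $|u|<1$.

Second, let $\hat\chi(p)=\int\chi(u)e^{-pu}du$. When $\delta=0$, this equals $2/(1-p^2)$. Since $v,\delta\le1/4$, we have $0<\hat\chi(v)\le8/3$ and $|\hat\chi(v+\mathrm i)|\ge2/3$. For every phase $\phi$,
$$e^{vs}\big(4+\cos(s+\phi)\big)=\int\chi(s-\beta')\,e^{v\beta'}\Big[\frac4{\hat\chi(v)}+\mathrm{Re}\,\frac{e^{\mathrm i(\beta'+\phi)}}{\hat\chi(v+\mathrm i)}\Big]d\beta',$$
and the bracket is non-negative.

**Step 3: assembling $f$.** Work on the domain
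$$\Omega=\{|z_k|<2r_k\text{ for all }k,\ \ -1<s<s_T+1\}.$$
On $\Omega$, the function $e^{vs}$ is a positive multiple of $e^{-y\varrho_\delta(vs-yH)}$, for either label $y$ and large $H$. Taking $\xi=0$ and $\beta=1$, it is also a positive multiple of an atom of either label.

Let $f_k$ be the term of (2) that contains $c_k$. The cubic forms on $\mathbb R^4$ are spanned by a fixed finite family of cubes $\langle\xi,\cdot\rangle^3$ with $\|\xi\|=1$. Consecutive radii are comparable. So for $1\le k<N$ and $r=2(r_k+r_{k+1})$, the term $f_k$ is a combination of functions $\langle\xi,z\rangle^3/r^2$ with total absolute coefficient at most $C|c_k|$. The same holds for $f_0$ with the functions $\langle\xi,z\rangle^2/r$ and $r=2r_1$.

By Step 1, $e^{vs}(C|c_k|+f_k)$ is a positive integral of atoms on $\Omega$ for each $k<N$. These $f_k$ are invariant under the rotation $(z_l)_l\mapsto(e^{2\pi\mathrm i/2^l}z_l)_l$, which has order $2^N$. Average their representations over the powers of this rotation. The part with label $-1$ then equals a constant times $e^{vs_t}$ along the orbit.

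The last term $f_N$ is $|c_N|$ times a sum of two products $u\cos(s+\phi)$, where $u$ is $\mathrm{Re}\,z_N$ or $\mathrm{Im}\,z_N$. We have the identity
$$(3+u)(4+k)+(3-u)(4-k)=24+2uk .$$
Apply it with $k=\cos(s+\phi)$. By Step 2, $e^{vs}(24|c_N|+f_N)$ is a positive integral of atoms of label $+1$.

Now $|f(P_0)|\le\sum_k|c_k|\le C\varepsilon$. For a small absolute $\varepsilon$, we may therefore add a non-negative multiple of $e^{vs}$, with label $+1$, to obtain a representation of
$$e^{vs}\big(\tfrac12+f-f(P_0)\big).$$
Along the orbit, its part with label $-1$ equals $\pi_-e^{vs_t}$ for a constant $\pi_-\in[0,\frac12]$. Add $(\frac12-\pi_-)e^{vs}$ with label $-1$, and $\pi_-e^{vs}$ with label $+1$. The result represents $e^{vs}(1+f-f(P_0))$ and has properties 2 and 3.

**Step 4: finitely many atoms.** In these integrals, each of $\beta,\beta'$ either has a density or takes a value at which the corresponding argument does not vanish on $\Omega$. So property 1 holds after discarding a null set of atoms. The logarithm of every atom is $\sqrt2$-Lipschitz, so dominated convergence allows differentiation under the integral at each $P_t$.

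Richter's theorem (Richter 1957) states that, for $k$ integrable real functions on a measure space, some positive combination of at most $k$ point masses has the same $k$ integrals. Apply it separately for each label, to the values and gradients at $P_0,\dots,P_T$. This uses at most $(T+1)(2N+2)$ atoms per label. ∎

### B.3 Proof of Theorem 3

In this proof, constants may depend on $\alpha$. Let $\alpha'=\alpha$ in case (a), and $\alpha'=1$ in case (b). Define
$$\lambda=\frac{1-\alpha}6,\qquad\theta=\frac{(1-\alpha)^2\eta}{48},\qquad\delta=\frac\lambda L,\qquad g=10\gamma,$$
$$\rho=\eta g^2\Big[\frac{(1+\alpha)^2}3+\frac{(1+\alpha')^2}6\Big]\le2\eta g^2 .$$
Take $\varepsilon$ from Lemma 5, and take $N$ and $v$ from Lemma 4. The hypotheses of the theorem ensure that
$$\delta\le\varepsilon\theta/4,\qquad g\le1/4,\qquad\kappa:=\rho/(\theta v)\le v .$$
Let $G$ be given by Lemma 5 for this $\kappa$, and call its atoms *main*.

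We add two *auxiliary* atoms, one of each label. They have $\xi=0$, $\zeta=v+\kappa$, $\beta=H$ and $\beta'=yH$, with $H$ large. Weight each so that it equals $\frac12e^{(v+\kappa)s}$ on $\Omega$. Their purpose is to turn the drift caused by separability into a direction orthogonal to the main samples.

**Step 1: a network with fixed biases.** For now, allow neuron $j$ to have pre-activation $\langle w^j,x_i\rangle+b_{ij}$ on sample $i$, where the $b_{ij}$ are constants. Let $a_1=\dots=a_5=1/6$ and $a_6=-1/6$.

Each atom yields four samples with its label $y$, one for each pair of signs $\omega,\omega'$:
$$x=\big(\tfrac\omega2\xi,\ \tfrac{\omega'}2\zeta,\ yp\big)\in\mathbb R^{2N}\times\mathbb R\times\mathbb R^2,\qquad p=\begin{cases}g\,(1,0)&\text{for main atoms},\\ g\,(-1,2)&\text{for auxiliary atoms}.\end{cases}$$
In both cases $\langle p,(1,1)\rangle=g$, so the data have linear margin $g/\sqrt2\ge\gamma$. Also $\|x\|^2\le\frac12+5g^2<1$.

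Neurons $1,2$ get the biases $\mp\omega\beta/\lambda$, and neurons $3,4$ get $\mp\omega'\beta'/\lambda$. We claim that, for $t\le T$, the iterates are
$$\begin{aligned}
w^1_t,\,w^2_t&=\big(\pm\tfrac2\lambda z(t),\ 0,\ d_t\big),\\
w^3_t,\,w^4_t&=\big(0,\ \pm\tfrac2\lambda s_t,\ d_t\big),\\
w^5_t=-w^6_t&=\big(0,\ 0,\ M(1,1)+d'_t\big),
\end{aligned} \tag{10}$$
where $d_t=\frac{1+\alpha}2\eta gt\,(0,1)$ and $d'_t=\frac{1+\alpha'}2\eta gt\,(0,1)$. The number $M$ and the remaining biases are chosen next.

*Neurons 5 and 6.* In case (a), take $M$ large after fixing the biases. In case (b), take $M=0$ and make the biases of both neurons large and positive. In either case both neurons stay on linear pieces of $\sigma$ up to time $T$. Their slopes are $(1,\alpha')$ when $y=+1$, and $(\alpha',1)$ when $y=-1$. Their contribution to $y\Phi$ is
$$\tfrac{1+\alpha'}6\big(Mg+\langle d'_t,p\rangle\big)+o,$$
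where the biases let us set the constant $o$ freely for each atom. Choose $4e^{-o}$ to be $S$ times the weight of the atom, where $S>0$ is arbitrary.

*Neurons 1 to 4.* Write $u=\langle\xi,z(t)\rangle-\beta$ and $u'=\zeta s_t-\beta'$. We have
$$\tfrac16\big[\sigma(u/\lambda)+\sigma(-u/\lambda)\big]=\varrho_\delta(u).$$
On main samples, $p$ is orthogonal to $d_t$ and $d_t'$. So these four neurons contribute $y[\varrho_\delta(u)+\varrho_\delta(u')]$ to $y\Phi$.

On auxiliary samples, their pre-activations are shifted by $y\langle d_t,p\rangle$. For large $H$, this changes no slope up to time $T$. Together, $d_t$ and $d'_t$ then add
$$\tfrac{1+\alpha}3\langle d_t,p\rangle+\tfrac{1+\alpha'}6\langle d'_t,p\rangle=\rho t=\kappa s_t$$
to $y\Phi$.

*The losses.* Divide all losses by the common factor $Se^{-(1+\alpha')Mg/6}$. The four samples of a main atom then have equal losses, which sum to that atom's term in $G(P_t)$. The four samples of an auxiliary atom have equal losses, which sum to
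$$\tfrac12e^{(v+\kappa)s_t-\kappa s_t}=\tfrac12e^{vs_t}.$$
By Lemma 5, the total is $2e^{vs_t}$. Each of the four groups, main or auxiliary and of either label, has $q_t$-mass $1/4$.

*The update.* Average (1) over the signs $\omega,\omega'$, using
$$\sigma'(\omega u/\lambda)=\tfrac{1+\alpha}2+\tfrac{1-\alpha}2\,\omega\,\varrho_\delta'(u).$$
All blocks that are zero in (10) remain zero.

In the last block, the main samples and the auxiliary samples have the same average slope. This slope is $\frac{1+\alpha}2$ for neurons 1 to 4, and $\frac{1+\alpha'}2$ for neurons 5 and 6. The two values of $p$ average to $g(0,1)$. Hence $d_t$ and $d'_t$ advance as claimed.

In the first block, neurons 1 and 2 receive the opposite increments
$$\pm\eta\,\tfrac{1-\alpha}4\sum_{\text{atoms}}Q\,y\,\varrho_\delta'(u)\,\xi,$$
where $Q$ is the $q_t$-mass of the atom. Neurons 3 and 4 behave in the same way in the second block. Since $\frac\lambda2\cdot\eta\frac{1-\alpha}4=\theta$, the point $(z,s)$ moves by
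$$-\theta\,\frac{\nabla G(P_t)+(v+\kappa)e^{vs_t}e_s}{2e^{vs_t}}=-\frac\theta2\big(\nabla f(P_t)+(2v+\kappa)e_s\big).$$
By (3), it arrives at $P_{t+1}$. This proves (10) by induction. Consequently,
$$\frac{F(w_{t+1})}{F(w_t)}=e^{\theta v^2},\qquad\theta v^2\ge\frac{c\,\eta}{\ln^3(1/\eta)} .$$

**Step 2: removing the biases.** Append the six coordinates $(b_{i1},\dots,b_{i6})/B$ to $x_i$. Append $B$ times the $j$th unit vector of $\mathbb R^6$ to $w^j_0$. In case (a), set $M=B$. For large $B$ we still have $\|x_i\|\le1$, and the linear margin is unchanged.

Let $B\to\infty$ with everything else fixed. Over $T$ steps the appended weights move by $O(1/B)$, so the effective biases move by $O(1/B^2)$.

Near each point of (10), the update of Step 1 is jointly continuous in the weights and the biases. When $L=\infty$, this uses property 1 of Lemma 5. In case (a), express the update in terms of $w^5-(0,0,M(1,1))$ and $w^6+(0,0,M(1,1))$. It is then independent of $M$ for large $M$, because $M$ shifts every $y_i\Phi$ by the same amount.

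By induction on $t\le T$, the original coordinates of the iterates differ from (10) by $o(1)$, and $F(w_{t+1})/F(w_t)\to e^{\theta v^2}$. For large $B$, every such ratio is at least $e^{\theta v^2/2}$. The dimension is $2N+9$, and $n\le16(T+1)(N+1)+8$.

In case (a),
$$y_i\Phi(w_t,x_i)\ge gB/6-O(1),\qquad\|w_t\|=\sqrt{10}\,B+O(1).$$
The network margin is therefore at least $g/\sqrt{60}-o(1)$, which exceeds $\gamma$ for large $B$.

In case (b), $F(w_0)=2S/n$, and $S$ is arbitrary. ∎

## C Proof of Corollary 6

Suppose first that $L<\infty$ and $\eta\le1/(1+L)$. Following Ji and Telgarsky (2021), view (1) as GD on $\ln F$ with step-size $m\eta$. Since $\|\nabla_w\Phi\|^2\le1/m$ and $\|\nabla_w^2\Phi\|\le L/m$,
$$\nabla^2\ln F\preceq\frac{\nabla^2F}F\preceq\frac{1+L}m\,I .$$
The descent lemma and the displacement bound of Appendix A.2 give
$$\ln F(w_{t+1})-\ln F(w_t)\le-\frac{\|w_{t+1}-w_t\|^2}{2m\eta}\le-\frac{\eta\alpha^2\gamma^2}2 .$$

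Suppose instead that $\eta\le\exp(-C\gamma^{-2/3})$, with $C$ large in terms of $\alpha$. Then the logarithmic term in Theorem 1 is at most $\alpha^2\gamma^2/2$, and $e^{2\sqrt\eta}\le5$. These two cases prove the convergence claim and the lower bound on $\eta^\star$.

Finally, take $\eta=\max\{C/L,\ \exp(-c\gamma^{-2/3})\}$ with suitable $c$ and $C$. When $\gamma$ is small and $L$ is large, this step-size satisfies the hypotheses of Theorem 3. Letting $T\to\infty$ in that theorem shows that it is unsafe. ∎
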